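# Replicable Learning without Uniform Convergence: Short Proofs for Lipschitz Losses and Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora and Zhang (2026) proved that the exponential mechanism with correlated sampling replicably learns every bounded Lipschitz loss on a ball, and that rounded regularized risk minimization replicably trains a wide two-layer ReLU network. Both proofs rest on uniform convergence. We give short proofs of both results, for the same algorithms and with the same constants, by comparing each algorithm with its own run on the population risk. The only concentration result we import is Hoeffding's lemma for real random variables. The simpler arguments also give better bounds. The excess risk for Lipschitz losses falls from $\widetilde O(d^{3/2}/(\rho\sqrt n))$ to $\widetilde O(d/(\rho\sqrt n))$. With less regularization, the error of the network decays as $n^{-1/2}$ instead of $n^{-1/4}$.

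## 1 Introduction

Two groups that train a model on separate samples from one population usually obtain different models, so neither can check the other's work by comparing outputs. Replicability (Impagliazzo et al., 2022) asks for a learner whose two outputs are equal with high probability, provided the groups share a random seed.

Arora and Zhang (2026), henceforth AZ, study this requirement in stochastic optimization. Their main result for general non-convex losses consists of their Propositions 3.3 and 3.5. Their one statement labelled a theorem, Theorem 3.17, concerns networks in the neural tangent kernel (NTK) regime. In each case they control the sampling error simultaneously over all hypotheses.

We avoid this step by considering the *population run*, in which the algorithm keeps its seed but receives the true risk in place of the empirical risk. This run does not depend on the sample, so the sampling error needs to be controlled only at points chosen independently of the data. We obtain two proofs, which can be read separately:

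- **Lipschitz losses.** Replicability follows from a union bound over the rounds of the population run, and accuracy from one exponential moment. No covering argument is needed, and the sample size required for replicability does not depend on the dimension (Section 3.1).

- **Neural networks.** The output lies within distance $3/8$ of the population minimizer, so its mistakes can be charged to the loss of that minimizer. This replaces the Rademacher bound for ReLU networks by Markov's inequality (Section 3.3).

Table 1 compares the arguments.

**Table 1:** Steps removed and resulting rates. The notation $\widetilde O$ hides logarithmic factors.

| Problem | Steps of AZ no longer needed | Rate in AZ | Rate here |
|---|---|---|---|
| Lipschitz losses | Covering net, uniform convergence, sup-norm coupling bound, separate bound on empirical risk | $\widetilde O\big(\frac{d^{3/2}}{\rho\sqrt n}\big)$ | $\widetilde O\big(\frac{d}{\rho\sqrt n}\big)$ |
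| Networks (NTK) | Rademacher bound, McDiarmid's inequality, bound on training loss | $\widetilde O\big(\frac{\sqrt d}{\gamma^3\sqrt\rho\,n^{1/4}}\big)$ | $\widetilde O\big(\frac{d}{\gamma^6\rho\sqrt n}\big)$ |

## 2 Problem Setup and Preliminaries

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$. For a measurable loss $\ell$, write $L_S(h)=\frac1n\sum_i\ell(h,z_i)$ and $L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$. Norms are Euclidean (Frobenius for matrices), and $[t]_+=\max\{t,0\}$. The parameters $\rho$ and $\delta$ lie in $(0,1]$ and $(0,1)$ respectively.

**Definition 2.1** (Impagliazzo et al., 2022)**.** *An algorithm is $\rho$-replicable if, for every $\mathcal D$, two runs with a common random seed on independent samples $S,S'\sim\mathcal D^n$ give different outputs with probability at most $\rho$.*

**Concentration.** We use Hoeffding's lemma (Hoeffding, 1963) in the following form. If $Y$ is the average of $k$ i.i.d. variables with values in an interval of length $c$, then

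$$\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{t^2c^2/(8k)}\qquad\text{for all }t\in\mathbb R.\tag{1}$$

By Markov's inequality, a variable $X$ with $\mathbb Ee^{tX}\le e^{vt^2/2}$ for all $t$ satisfies $\mathbb P[\pm X>s]\le e^{-s^2/(2v)}$ for $s\ge0$ and either sign. In particular,

$$\mathbb P[\pm(Y-\mathbb EY)>s]\le e^{-2ks^2/c^2}.\tag{2}$$

**Related Work.** The algorithms and target statements are those of AZ. The exponential mechanism is due to McSherry and Talwar (2007). Ghazi et al. (2021) combined it with correlated sampling, and Hopkins et al. (2025) use that combination for best-arm selection. Bun et al. (2023) convert private algorithms with finite output spaces into replicable ones, passing through max-information and perfect generalization. Their near-quadratic overhead already suggests the rate $\widetilde O(d/(\rho\sqrt n))$. Our contribution is a direct proof that needs none of these reductions.

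The population Gibbs distribution is a familiar reference measure in PAC-Bayesian analysis (Catoni, 2007; Lever et al., 2013; Aminian et al., 2022). Here it appears through the sampler itself, so we need neither a divergence bound nor a coupling theorem. Our accuracy proof is the standard exponential-moment method for Gibbs estimators (Zhang, 2006; Catoni, 2007); Xu and Raginsky (2017) give a related bound for Lipschitz losses. Shrinking the domain toward the optimum is a device of Blum and Kalai (1999).

For networks, we keep two ingredients of the earlier proof and prove them in full. One is the perturbation inequality behind Lemma 3.15 of AZ. The other is the analysis of the initialization in Ji and Telgarsky (2019, Lemmas 2.3–2.5), which we apply to a test point instead of the training set. That a margin can absorb rounding error is known from replicable halfspace learning (Impagliazzo et al., 2022; Kalavasis et al., 2024). The latter paper obtains dimension-independent bounds by other algorithms, and our improved rate is a statement about the algorithm of AZ only.

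## 3 Main Results and Techniques

For each algorithm we establish replicability, then accuracy, and then recover the statement of AZ by substituting their parameters. Every proof sketch below is completed in Appendix A.

### 3.1 General Non-Convex Problems

Let $\mathcal H\subset\mathbb R^d$ be a closed ball of radius $B$, with uniform probability measure $Q$. Assume that $\ell(h,z)\in[0,M]$ is $L$-Lipschitz in $h$, and let $h^*$ minimize $L_{\mathcal D}$ over $\mathcal H$.

> **Algorithm 1: Exponential mechanism with shared rejection sampling** (Algorithm 2 of AZ)
>
> **Input:** a sample $S$ and a parameter $\eta>0$.
>
> **Seed:** i.i.d. pairs $(\xi_t,u_t)\sim Q\times\mathrm{Unif}[0,1]$, for $t\ge1$.
>
> **Output:** $h_S=\xi_t$ for the first $t$ with $u_t\le e^{-\eta L_S(\xi_t)}$.

**Proposition 3.1** (Replicability)**.** *Algorithm 1 is $\rho$-replicable whenever $\eta\le\rho\sqrt n/(2M)$.*

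*Proof sketch.* Let $Z$ be the probability that the population run accepts in a given round. That run lasts $1/Z$ rounds on average. In each round, the run on $S$ decides differently with probability at most $Z\eta M/\sqrt n$. The two factors of $Z$ cancel in a union bound. □

**Proposition 3.2** (Excess Risk)**.** *For every $\eta>0$, with probability at least $1-\delta$ over the sample and the seed,*

$$L_{\mathcal D}(h_S)-L_{\mathcal D}(h^*)\le\frac{\eta M^2}{2n}+\frac1\eta\left(2\ln\frac1\delta+d\left[\ln\frac{2\eta BL}{\ln(1/\delta)}\right]_+\right).\tag{3}$$

*Proof sketch.* A small copy of $\mathcal H$ near $h^*$ bounds the normalizing constant from below. Then (1) bounds the exponential moment of the excess risk, and Markov's inequality applies. □

**Corollary 3.3** (Propositions 3.3 and 3.5 of AZ)**.** *Let $\epsilon>0$, $\delta<\rho/2$ and $\eta=\frac{\rho-2\delta}{2\epsilon}$. Suppose that*

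$$n\ge\frac{2M^2}{\epsilon^2}\left(\ln\frac2\delta+d\ln\Big(\frac{8BL}\epsilon+1\Big)\right),$$

*or merely that $n\ge M^2/\epsilon^2$. Then Algorithm 1 is $\rho$-replicable, and with probability at least $1-2\delta$,*

$$L_{\mathcal D}(h_S)-L_{\mathcal D}(h^*)\le2\epsilon\left(1+\frac2{\rho-2\delta}\left(\ln\frac1\delta+\left[d\ln\frac{(\rho-2\delta)BL}{\epsilon\ln(1/\delta)}\right]_+\right)\right).$$

*Proof.* Either hypothesis gives $\epsilon\ge M/\sqrt n$, so Proposition 3.1 applies. In (3), the first term is at most $\eta\epsilon^2/2\le\epsilon/4$. For the second, substitute $\eta=(\rho-2\delta)/(2\epsilon)$. □

**Remark 1** (Rate for Lipschitz Losses)**.** The choice $\eta=\rho\sqrt n/(2M)$ gives a $\rho$-replicable learner with excess risk $\widetilde O(Md/(\rho\sqrt n))$. The further factor $\sqrt d$ in the bound of AZ came from uniform convergence.

### 3.2 Randomized Rounding

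The second algorithm rounds its output to a random grid of side $\alpha$ in $\mathbb R^N$. The seed determines an orthonormal basis and, independently, a uniform shift in $[0,\alpha)$ along each basis vector. Let $R(x)$ be the center of the cube containing $x$.

**Lemma 3.4** (Proposition 3.6 of AZ)**.** *For fixed $x,x'\in\mathbb R^N$,*

$$\|R(x)-x\|\le\frac{\alpha\sqrt N}2,\qquad\mathbb P[R(x)\ne R(x')]\le\frac{\sqrt N\,\|x-x'\|}{\alpha}.$$

*Proof.* Condition on the basis and use its coordinates. Rounding moves each coordinate by at most $\alpha/2$. A grid boundary separates $x_j$ from $x'_j$ with probability at most $|x_j-x'_j|/\alpha$. Sum over $j$ and apply Cauchy–Schwarz. □

### 3.3 Application to Neural Networks

**Problem Setup.** Examples are pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|=1$ and $y\in\{\pm1\}$. For $W\in\mathbb R^{m\times d}$ with rows $w_s$, let

$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s[\langle w_s,x\rangle]_+.$$

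The initialization is part of the seed. It consists of independent uniform signs $a_s$ and independent rows $w_{s,0}\sim\mathcal N(0,I_d)$ of a matrix $W_0$. Write $\phi_x(w)=x\,\mathbf 1[\langle w,x\rangle>0]$.

**Assumption 1** (NTK Separability; Ji and Telgarsky, 2019)**.** *For some $\gamma>0$ and some map $\bar v$ from $\mathbb R^d$ to its unit ball, $\mathcal D$-almost every $(x,y)$ satisfies $\mathbb E_{w\sim\mathcal N(0,I_d)}\,y\langle\bar v(w),\phi_x(w)\rangle\ge\gamma$.*

This forces $\gamma\le1$. Fix $\epsilon\in(0,1)$ and abbreviate

$$N=md,\qquad\lambda=\ln(4n/\delta),\qquad\kappa=1+\sqrt{2\ln(4/\rho)}.$$

The width, radius and offset chosen by AZ are

$$m\ge\frac{\big(163\sqrt\lambda+39\ln\frac1\epsilon\big)^2}{\gamma^4},\quad r=\frac{12\sqrt{2\lambda}+4\ln\frac1\epsilon}{\gamma},\quad C=\sqrt{2\lambda}+\sqrt{\frac2\pi}\frac{r^2}{\sqrt m}+r\sqrt{\frac{\ln(n/\delta)}{2m}}.\tag{4}$$

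Let $K$ be the set of $m\times d$ matrices whose rows have norm at most $r/\sqrt m$. Let $\Phi(x)$ be the matrix with rows $a_s\phi_x(w_{s,0})/\sqrt m$, so that $\|\Phi(x)\|\le1$. With $\psi(t)=\ln(1+e^{-t})$, the *surrogate loss* of $V$ on $(x,y)$ is

$$\psi\big(y\langle\Phi(x),V\rangle-C\big).$$

It is convex and differentiable in $V$, with gradient of norm at most $1$. Let $F_S$ and $F_{\mathcal D}$ be its empirical and population averages.

> **Algorithm 2: Rounded regularized risk minimization** (Section 3.5 of AZ)
>
> **Input:** a sample $S$ and a parameter $\mu>0$.
>
> 1. Compute $V_S=\operatorname{argmin}_{V\in K}\big[F_S(V)+\frac\mu2\|V\|^2\big]$.
> 2. Round $W_0+V_S$ on a random grid of side $\alpha=\frac{4\kappa\sqrt N}{\rho\mu\sqrt n}$.
>
> **Output:** the Euclidean projection $\widetilde W_S$ of the result onto $W_0+K$.

#### 3.3.1 Comparison with the Population Minimizer

Let $V_{\mathcal D}$ be the minimizer in step 1 with $F_{\mathcal D}$ in place of $F_S$. The following lemma is the only place where we analyze the sample.

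**Lemma 3.5.** *For every initialization, $\mathbb E\|V_S-V_{\mathcal D}\|\le\frac1{\mu\sqrt n}$, and $\|V_S-V_{\mathcal D}\|\le\frac N{\mu\sqrt n}$ with probability at least $1-\delta$.*

*Proof sketch.* The distance is at most $1/\mu$ times the error of the empirical gradient at the fixed point $V_{\mathcal D}$. □

**Proposition 3.6** (Replicability; Proposition 3.16 of AZ)**.** *Algorithm 2 is $\rho$-replicable for every $\mu>0$, whether or not Assumption 1 holds.*

*Proof.* By Lemmas 3.4 and 3.5, two runs disagree with probability at most

$$\frac{\sqrt N}\alpha\,\mathbb E\|V_S-V_{S'}\|\le\frac{2\sqrt N}{\alpha\mu\sqrt n}=\frac\rho{2\kappa}\le\rho.\qquad\square$$

#### 3.3.2 Generalization

Let $U$ be the matrix with rows $a_s\bar v(w_{s,0})/\sqrt m$, so that $\|U\|\le1$ and $rU\in K$. Given the initialization, call $(x,y)$ *good* if

$$y\langle\Phi(x),U\rangle\ge\frac\gamma2\qquad\text{and}\qquad yf(x;W_0+V)\ge y\langle\Phi(x),V\rangle-C\quad\text{for all }V\in K,\tag{5}$$

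and *bad* otherwise.

**Lemma 3.7.** *Under Assumption 1, with probability at least $1-3\delta$ over the initialization, the bad examples have $\mathcal D$-measure at most $1/n$.*

*Proof sketch.* Three scalar tail bounds show that a fixed example is bad with probability at most $3\delta/n$. Apply Markov's inequality to the measure of the bad set. □

**Theorem 3.8** (Generalization)**.** *Suppose that Assumption 1 holds and $\mu\ge\mu_0:=\frac{8\kappa N}{\rho\sqrt n}$. With probability at least $1-4\delta$ over the sample and the seed,*

$$\mathbb P_{(x,y)\sim\mathcal D}\big[yf(x;\widetilde W_S)\le0\big]\le2\epsilon+\mu r^2+\frac{5r}n.$$

*Proof sketch.* The output is within $3/8$ of $W_0+V_{\mathcal D}$. Hence $V_{\mathcal D}$ has surrogate loss at least $1/2$ on every good example that the output misclassifies. Comparison with $rU$ bounds the average of this loss. □

**Corollary 3.9** (Theorem 3.17 of AZ)**.** *Suppose that Assumption 1 holds and $\mu=\sqrt{\frac{4\kappa md}{\rho r^2\sqrt n}}$. With probability at least $1-4\delta$,*

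$$\mathbb P_{(x,y)\sim\mathcal D}\big[yf(x;\widetilde W_S)\le0\big]\le2\epsilon+4\sqrt{\frac{\kappa mdr^2}{\rho\sqrt n}}+\frac r{\sqrt n}+3\sqrt{\frac{2\ln(2/\delta)}n}.$$

*Proof.* The second term equals $2\mu r^2$, so the claim is trivial unless $2\mu r^2<1$ and $r<\sqrt n$. In that case $\mu_0=2\mu^2r^2<\mu$, and Theorem 3.8 applies. Moreover $\sqrt n>r\ge12$, so $5r/n\le r/\sqrt n$. □

**Remark 2** (Rate for Neural Networks)**.** Take $\mu=\mu_0$ and the smallest width allowed by (4). The error is then $2\epsilon+\widetilde O(d/(\gamma^6\rho\sqrt n))$. Thus $\widetilde O(d^2/(\rho^2\gamma^{12}\epsilon^2))$ examples suffice for error $O(\epsilon)$. The corresponding bound of AZ has $\epsilon^4$ in place of $\epsilon^2$.

## 4 Discussion and Conclusion

Neither guarantee needs the empirical risk to be accurate everywhere. The rejection sampler examines points drawn independently of the data, and the regularized minimizer is controlled by the gradient at one such point. Our analysis changes neither algorithm, and in particular Algorithm 1 can still take time exponential in $d$.

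**Open questions.** We prove no lower bounds, and we leave two questions. (1) What is the optimal joint dependence on $d$, $\rho$ and $BL/M$ for Lipschitz losses? (2) Theorem 3.8 gains because classification tolerates a constant rounding error. Is there a substitute for this tolerance that improves the $n^{-1/4}$ rate of AZ for general convex losses in polynomial time?

## References

Gholamali Aminian, Yuheng Bu, Laura Toni, Miguel R. D. Rodrigues, and Gregory W. Wornell. Information-theoretic characterizations of generalization error for the Gibbs algorithm. arXiv:2210.09864, 2022.

Raman Arora and Kaibo Zhang. Replicable machine learning: Theory and algorithms for stochastic convex and non-convex optimization. In *AISTATS*, PMLR 300:4348–4356, 2026.

Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

Mark Bun, Marco Gaboardi, Max Hopkins, Russell Impagliazzo, Rex Lei, Toniann Pitassi, Satchit Sivakumar, and Jessica Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

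Olivier Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

Badih Ghazi, Ravi Kumar, and Pasin Manurangsi. User-level differentially private learning via correlated sampling. In *NeurIPS*, 2021.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Max Hopkins, Sihan Liu, Christopher Ye, and Yuichi Yoshida. From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.

Russell Impagliazzo, Rex Lei, Toniann Pitassi, and Jessica Sorrell. Reproducibility in learning. In *STOC*, 2022.

Ziwei Ji and Matus Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292, 2019.

Alkis Kalavasis, Amin Karbasi, Kasper Green Larsen, Grigoris Velegkas, and Felix Zhou. Replicable learning of large-margin halfspaces. In *ICML*, 2024.

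Guy Lever, François Laviolette, and John Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473, 2013.

Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

Aolin Xu and Maxim Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

Tong Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52, 2006.

## A Detailed Proofs

### A.1 Proofs for Section 3.1

Write $\theta=\eta M/\sqrt n$.

*Proof of Proposition 3.1.* Here $\theta\le\rho/2\le1$. For fixed $h$, the variable $X_h=\eta(L_{\mathcal D}(h)-L_S(h))$ has mean zero, so $\mathbb Ee^{X_h}\ge1$. By (1),

$$\big(\mathbb E|e^{X_h}-1|\big)^2\le\mathbb Ee^{2X_h}-2\,\mathbb Ee^{X_h}+1\le e^{\theta^2/2}-1\le\theta^2.$$

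Let $T$ be the first $t$ with $u_t\le e^{-\eta L_{\mathcal D}(\xi_t)}$. It is geometric with mean $1/Z$, where $Z=\int e^{-\eta L_{\mathcal D}}\,dQ$.

If $h_S\ne\xi_T$, then for some $t\le T$ the number $u_t$ lies between $e^{-\eta L_S(\xi_t)}$ and $e^{-\eta L_{\mathcal D}(\xi_t)}$. The event $\{T\ge t\}$ depends only on the first $t-1$ pairs of the seed, so it is independent of $(S,\xi_t,u_t)$. Therefore

$$\mathbb P[h_S\ne\xi_T]\le\sum_{t\ge1}\mathbb P[T\ge t]\int\mathbb E\big|e^{-\eta L_S(h)}-e^{-\eta L_{\mathcal D}(h)}\big|\,dQ(h)=\frac1Z\int e^{-\eta L_{\mathcal D}(h)}\,\mathbb E|e^{X_h}-1|\,dQ(h)\le\theta.$$

The point $\xi_T$ depends only on $\mathcal D$ and the seed. Hence $\mathbb P[h_S\ne h_{S'}]\le2\theta\le\rho$. □

*Proof of Proposition 3.2.* Given $S$, each round accepts with probability $Z_S=\int e^{-\eta L_S}dQ$. The output therefore has $Q$-density $\sum_{t\ge1}(1-Z_S)^{t-1}e^{-\eta L_S}=e^{-\eta L_S}/Z_S$.

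For $\tau\in(0,1]$, the set $(1-\tau)h^*+\tau\mathcal H\subseteq\mathcal H$ has $Q$-measure $\tau^d$ and lies within distance $2\tau B$ of $h^*$. Thus

$$Z_S\ge\tau^d e^{-\eta L_S(h^*)-2\tau\eta BL}.$$

Put $\Delta(h)=L_{\mathcal D}(h)-L_{\mathcal D}(h^*)$ and $\Delta_S(h)=L_S(h)-L_S(h^*)$. For fixed $h$, the latter is an average of $n$ i.i.d. variables in $[-M,M]$ with mean $\Delta(h)$. By (1),

$$\mathbb Ee^{\eta\Delta(h_S)}\le\tau^{-d}e^{2\tau\eta BL}\int\mathbb Ee^{\eta(\Delta(h)-\Delta_S(h))}\,dQ(h)\le\tau^{-d}e^{2\tau\eta BL+\theta^2/2}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\eta\Delta(h_S)\le\frac{\theta^2}2+2\tau\eta BL+d\ln\frac1\tau+\ln\frac1\delta.$$

Take $\tau=\min\{1,\ln(1/\delta)/(2\eta BL)\}$ and divide by $\eta$. □

### A.2 Proofs for Section 3.3

We use the following consequences of (4):

$$r\ge12,\qquad N\ge m\gamma^2\ge8\lambda,\qquad e^{-r\gamma/4}\le\epsilon,\qquad C\le r\gamma/4.\tag{6}$$

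The first three follow from $\gamma\le1$ and $\lambda\ge1$. For the last, each of the three terms of $C$ is at most $r\gamma/12$. This follows, respectively, from the definition of $r$, from $\sqrt m\ge9.6\,r/\gamma$ together with $\sqrt{2/\pi}<0.8$, and from $\sqrt{\lambda/m}\le\gamma/163$.

*Proof of Lemma 3.5.* Let $D=V_S-V_{\mathcal D}$ and $G=\nabla F_{\mathcal D}(V_{\mathcal D})-\nabla F_S(V_{\mathcal D})$. First-order optimality on the convex set $K$ gives

$$\langle\nabla F_S(V_S)+\mu V_S,D\rangle\le0\le\langle\nabla F_{\mathcal D}(V_{\mathcal D})+\mu V_{\mathcal D},D\rangle.$$

Since $\nabla F_S$ is monotone, it follows that

$$\mu\|D\|^2\le\langle\nabla F_{\mathcal D}(V_{\mathcal D})-\nabla F_S(V_S),D\rangle\le\langle G,D\rangle,$$

and so $\|D\|\le\|G\|/\mu$.

The vector $-G$ is an average of $n$ i.i.d. vectors of norm at most $1$, minus its mean. Hence $\mathbb E\|G\|^2\le1/n$, which proves the first claim. By (2), all $N$ coordinates of $G$ have absolute value at most $\sqrt{N/n}$, except with probability at most

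$$2Ne^{-N/2}\le4e^{-N/4}\le4e^{-\lambda}\le\delta.$$

Outside this exceptional event, $\|G\|\le N/\sqrt n$. □

*Proof of Lemma 3.7.* Fix an example $(x,y)$ that satisfies the inequality in Assumption 1. The variables $g_s=\langle w_{s,0},x\rangle$ are independent standard Gaussians. Put $b=r/\sqrt m$, and let $p$ be the fraction of indices $s$ with $|g_s|\le b$.

For $|v|\le b$, the quantity $[g+v]_+-[g]_+-v\,\mathbf 1[g>0]$ vanishes when $|g|>b$ and always has absolute value at most $b$. Summing over the neurons gives

$$yf(x;W_0+V)\ge y\langle\Phi(x),V\rangle+yf(x;W_0)-rp\qquad\text{for all }V\in K.$$

By the definition of $C$, the example is good if the following three inequalities hold.

1. $y\langle\Phi(x),U\rangle\ge\gamma/2$. The left side is an average of $m$ i.i.d. variables in $[-1,1]$ with mean at least $\gamma$. By (2) and (6), the inequality fails with probability at most $e^{-m\gamma^2/8}\le\delta/n$.

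2. $p\le\sqrt{2/\pi}\,b+\sqrt{\ln(n/\delta)/(2m)}$. The Gaussian density is at most $1/\sqrt{2\pi}$, so $\mathbb Ep\le\sqrt{2/\pi}\,b$. By (2), the inequality fails with probability at most $\delta/n$.

3. $yf(x;W_0)\ge-\sqrt{2\lambda}$. We have $\mathbb Ee^{ta_s[g_s]_+}=\mathbb E\cosh(t[g_s]_+)\le\mathbb E\cosh(tg_s)=e^{t^2/2}$. Independence gives $\mathbb Ee^{tf(x;W_0)}\le e^{t^2/2}$, so the inequality fails with probability at most $e^{-\lambda}\le\delta/n$.

By Fubini's theorem, the bad set has expected $\mathcal D$-measure at most $3\delta/n$. Markov's inequality completes the proof. □

*Proof of Theorem 3.8.* With probability at least $1-4\delta$, the events of Lemmas 3.5 and 3.7 both occur. Assume that they do.

By (5) and (6), the surrogate loss of $rU$ on a good example is at most $\psi(r\gamma/4)\le e^{-r\gamma/4}\le\epsilon$. On any example it is at most $\psi(-r-C)\le1+r+C\le2r$. Since $rU\in K$, the definition of $V_{\mathcal D}$ gives

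$$F_{\mathcal D}(V_{\mathcal D})\le F_{\mathcal D}(rU)+\frac{\mu r^2}2\le\epsilon+\frac{2r}n+\frac{\mu r^2}2.$$

Let $\widetilde V=\widetilde W_S-W_0\in K$. Projection onto $W_0+K$ does not increase the distance to $W_0+V_S$. Lemmas 3.4 and 3.5, together with $\mu\ge\mu_0$, therefore give

$$\|\widetilde V-V_{\mathcal D}\|\le\frac{2\kappa N}{\rho\mu\sqrt n}+\frac N{\mu\sqrt n}\le\frac14+\frac18=\frac38.$$

If $(x,y)$ is good and $yf(x;\widetilde W_S)\le0$, then by (5),

$$y\langle\Phi(x),V_{\mathcal D}\rangle-C\le y\langle\Phi(x),\widetilde V\rangle-C+\frac38\le\frac38.$$

On such an example, the surrogate loss of $V_{\mathcal D}$ is at least $\psi(3/8)>1/2$. By Markov's inequality, these examples have measure at most $2F_{\mathcal D}(V_{\mathcal D})$. Adding the bad examples, we conclude that

$$\mathbb P_{(x,y)\sim\mathcal D}\big[yf(x;\widetilde W_S)\le0\big]\le2F_{\mathcal D}(V_{\mathcal D})+\frac1n\le2\epsilon+\mu r^2+\frac{5r}n.\qquad\square$$
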